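# SHARP BOUNDS ON THE ERROR PROBABILITY OF RECURSIVE CLASSIFICATION PROCEDURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive procedure for classifying $m$ distributions remembers only its last decision. We show that in two situations its minimal risk after $n$ observations equals, up to $O(n^{-\gamma})$, the minimal two-state risk for the *easiest* pair of distributions. The first is that of equal priors, zero-one loss and a family in which one pair dominates all others, as in monotone likelihood ratio families and in normal and Cauchy location families. The second is that of arbitrary priors and misclassification losses when the likelihood ratios do not exceed the golden ratio. In general the reduction can fail. For every $m$ and every prior we also find the sharp lower bound on the error probability, valid at all stages, in terms of a common bound on the likelihood ratios.

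## 1. Introduction

Let $P_1,\dots,P_m$, $m\ge2$, be distinct probability distributions with densities $f_1,\dots,f_m$, and let $x_1,x_2,\dots$ be independent observations from one of them. A *recursive procedure* is a sequence of decisions with values in $\{1,\dots,m\}$ such that $\delta_0$ is constant and

$$\delta_t=\varphi_t(\delta_{t-1},x_t),\qquad t=1,\dots,n.$$

The rules $\varphi_t$ may depend on $t$ and $n$ and may be randomized, independently at each step. Thus the memory has one state for each hypothesis. For positive prior probabilities $w_i$ put

$$\rho_n=\inf\sum_i w_iP_i(\delta_n\ne i),$$

the infimum being over all recursive procedures. A step may leave the decision unchanged, so $\rho_n$ decreases to a limit $\rho_\infty$. Let $b_{ik}$ be the largest number such that $f_i\ge b_{ik}f_k$ almost everywhere, and put $b=\min_{i\ne k}b_{ik}$.

The case $m=2$ has been studied at length. Cover [3] showed that unbounded likelihood ratios allow consistency, and Cover, Freedman, and Hellman [4] described the form of the optimal rules. For the failure of consistency under bounded ratios see [5, 9], and for rates see [12]. For $m$ Bernoulli distributions Koplowitz [7] proved that $m+1$ states are necessary and sufficient for consistency. The time-invariant theory begins with [6], and [1] is a recent survey.

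Rukhin [10] raised the question of how small the error of the optimal recursive procedure can be when the likelihood ratios are bounded. He obtained a lower bound in terms of the priors and the matrix $(b_{ik})$, and later studied the stepwise Bayes rule [11]. The inequality of [10] is proved for one observation and, as we shall see, does not persist at later stages. To our knowledge, a positive value of $\rho_\infty$ has not previously been determined for any family with $m\ge3$.

In this paper the problem is reduced to the case $m=2$ for two large classes of families. With unrestricted memory the error is governed by the two distributions that are hardest to tell apart. Here the opposite happens. One first lets two hypotheses share a state and uses the state so freed to identify all the others. One then separates the remaining pair as well as two states allow, and it pays to leave the easiest pair for last. The first phase is a version of the constructions in [3, 7]. Our main results are the converse inequalities, which hold for every $n$.

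Theorem 3.2 shows that this scheme is optimal up to $O(n^{-\gamma})$ for equal priors if one pair dominates the others in Blackwell's sense. This covers the binomial, Cauchy and exponential families considered in [10], with any number of hypotheses. Theorem 3.3 gives the sharp lower bound in terms of $b$ and the priors. For equal priors it reads

$$\rho_n\ \ge\ \frac1m\cdot\frac{b+2b^2}{1+b+b^2}.\tag{1.1}$$

Theorem 3.5 proves the same optimality for all priors and all misclassification losses when $b\ge(\sqrt5-1)/2$, and for general losses this constant cannot be lowered. A final example shows that without some assumption on the family the scheme is not optimal, even for equal priors and zero-one loss.

## 2. Two-state procedures and stochastic matrices

This section contains three propositions used in the proofs of the main results.

Let $Q=(Q_0,Q_1)$ be a pair of distributions with densities $g_0,g_1$ and expectations $E_0,E_1$. A decision $\delta\in\{0,1\}$ has the *error pair* $(\alpha,\beta)=(Q_0(\delta=1),Q_1(\delta=0))$. For $u,v\ge0$ let $r_n(u,v)$ be the infimum of $u\alpha+v\beta$ over two-state recursive procedures with $n$ steps. This function is positively homogeneous and nondecreasing in $u$ and $v$, and it decreases in $n$ to a limit $r_\infty(u,v)$. One has $r_0(u,v)=\min(u,v)$ and

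$$r_1(u,v)=U(u,v):=\int\min(ug_0,vg_1).$$

For the pair $(P_i,P_k)$ we write $r_n^{ik}$.

Call a procedure *monotone* if $\varphi_t(0,\cdot)\le\varphi_t(1,\cdot)$ for every $t$, both functions being nonrandomized and nondecreasing in $g_1/g_0$. Part (b) below is the two-state case of the structure found in [4].

**Proposition 2.1.** *Let $n\ge1$.*

(a) *Suppose that $\alpha,\beta\ge0$, $\alpha+\beta\le1$, and $u'\alpha+v'\beta\ge r_{n-1}(u',v')$ for all $u',v'\ge0$. Then*

$$U(u(1-\alpha),v\beta)+U(u\alpha,v(1-\beta))\ge r_n(u,v).\tag{2.1}$$

(b) *The infimum defining $r_n$ may be restricted to monotone procedures.*

(c) $r_{n-1}(u,v)\le r_n(u,v)+(u+v)/n$.

*Proof.* For $\alpha+\beta\le1$ put

$$\psi_0=\mathbf 1\{v\beta g_1>u(1-\alpha)g_0\},\qquad \psi_1=\mathbf 1\{v(1-\beta)g_1\ge u\alpha g_0\}.$$

If $\psi_0=1$, then $vg_1>ug_0$ and hence $\psi_1=1$. Thus $\psi_0\le\psi_1$. Append the step $\varphi(s,\cdot)=\psi_s$ to a procedure with error pair $(\alpha',\beta')$. The resulting risk is $c+u'\alpha'+v'\beta'$, where

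$$c=uE_0\psi_0+vE_1(1-\psi_1),\quad u'=uE_0(\psi_1-\psi_0)\ge0,\quad v'=vE_1(\psi_1-\psi_0)\ge0 .$$

Therefore $r_n(u,v)\le c+r_{n-1}(u',v')$. The left side of (2.1) equals $c+u'\alpha+v'\beta$, and (a) follows.

For (b), take any procedure and label the values of $\delta_{n-1}$ so that its error pair satisfies $\alpha+\beta\le1$. The step just defined is then the best last step. By induction the first $n-1$ steps can be replaced by a monotone procedure which is nearly optimal for $(u',v')$.

In a monotone procedure each map $\varphi_t(\cdot,x_t)$ is either constant or the identity. Deleting step $t$ can change $\delta_n$ only if $t$ is the last step at which the map is constant. These $n$ events are disjoint, so one of them has $(uQ_0+vQ_1)$-measure at most $(u+v)/n$. This proves (c). □

Now let $Q_0,Q_1$ be Bernoulli distributions with success probabilities $0<a_0<a_1<1$. A monotone step keeps the state, resets it to a constant, or replaces it by $\max(\delta,x)$, $\min(\delta,x)$ or $x$. The last operation is a reset to $0$ followed by the maximum. Hence $r_\infty(u,v)$ is the infimum of $u\alpha+v\beta$ over the points obtained from $(0,1)$ or $(1,0)$ by finitely many applications of

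$$\Phi(\alpha,\beta)=(a_0+(1-a_0)\alpha,\ (1-a_1)\beta),\qquad \Psi(\alpha,\beta)=(a_0\alpha,\ 1-a_1+a_1\beta).\tag{2.2}$$

For $0<b<1$ we use the notation

$$p=\frac1{1+b},\qquad q=\frac b{1+b},\qquad \kappa=1-pq=p+q^2=q+p^2 .$$

Put $z_j=(1-p^j/\kappa,\ q^j/\kappa)$ for $j\ge1$, and let $z_j'$ be $z_j$ with its coordinates interchanged. Note that $z_1=z_2'=(q^2/\kappa,\,q/\kappa)$ and $z_2=z_1'$. Let $G(u,v)$ be the infimum of $u\alpha+v\beta$ over all the points $z_j,z_j'$.

**Proposition 2.2.** *If $a_0=q$ and $a_1=p$, then $r_\infty=G$. For $0<u\le v$,*

$$G(u,v)=u-\frac1\kappa\max_{j\ge1}\,(p^ju-q^jv).\tag{2.3}$$

*In particular $G(1,1)=(b+2b^2)/(1+b+b^2)$.*

*Proof.* From $z_j$ to $z_{j+1}$ the function $u\alpha+v\beta$ changes by

$$p^jq\,(u-b^{j-1}v)/\kappa .\tag{2.4}$$

By symmetry, if $v\ge bu$ it is nondecreasing along $z_2',z_3',\dots$. In that case $G(u,v)$ is the infimum over the points $z_j$ alone. This gives (2.3). It also shows that $G(1,1)$ is attained at $z_1$ and equals $(q+q^2)/\kappa$.

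One has $\Phi z_j=z_{j+1}$ and $\Psi z_j'=z_{j+1}'$. Thus $z_1$ is the fixed point of the contraction $\Psi\Phi$, and all $z_j,z'_j$ are limits of attainable error pairs. Hence $r_\infty\le G$.

Let $K$ be the set of points of the unit square such that $u\alpha+v\beta\ge G(u,v)$ for all $u,v\ge0$. It contains $(1,0)=\lim z_j$ and $(0,1)=\lim z'_j$. By symmetry it remains to prove that $\Phi K\subset K$. Let $(\alpha',\beta')\in\Phi K$. If $u\le v$, then $qv\ge b\,pu$, so that

$$u\alpha'+v\beta'\ge qu+G(pu,qv)=\inf_{j\ge1}\langle(u,v),\Phi z_j\rangle\ge G(u,v).$$

In particular $\alpha'+\beta'\ge(q+q^2)/\kappa$. Also $\alpha'\ge q\ge q^2/\kappa$. For $u>v$ it follows that

$$u\alpha'+v\beta'=(u-v)\alpha'+v(\alpha'+\beta')\ge\langle(u,v),z_1\rangle\ge G(u,v).\qquad\square$$

The next proposition allows an $m\times m$ matrix of decision probabilities to be treated as a $2\times2$ matrix. For a stochastic matrix $M=(M_{is})$ put

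$$d_s=M_{ss},\quad \xi_s=\sum_{i<s}M_{is},\quad \zeta_s=\sum_{i>s}M_{is},\quad \alpha=\sum_s\xi_s,\quad\beta=\sum_s\zeta_s .$$

**Proposition 2.3.** (a) *If $\alpha+\beta\le1$, then for every $s$*

$$\beta d_s\ge(1-\alpha)\zeta_s,\qquad \alpha d_s\ge(1-\beta)\xi_s .$$

(b) *If $\alpha+\beta>1$ and no permutation of the columns increases the trace of $M$, then*

$$\sum_s\min(d_s,\ \xi_s+\zeta_s)\ge1 .$$

*Proof.* (a) Let $h=\sum_{t<s}M_{st}$. The sums $h$ and $\zeta_s$ involve disjoint sets of entries below the diagonal, so $\zeta_s\le\beta-h$. Also $d_s\ge1-\alpha-h$. Since $\beta\le1-\alpha$,

$$\beta d_s\ge\beta(1-\alpha)-\beta h\ge(1-\alpha)(\beta-h)\ge(1-\alpha)\zeta_s .$$

The second inequality follows by reversing the order of the indices.

(b) Let $I=\{s:\xi_s+\zeta_s>d_s\}$. If $I$ is empty, the sum equals $\alpha+\beta$. Otherwise, averaging the trace over all permutations of the columns in $I$ gives $\sum_{s\in I}d_s\ge|I|^{-1}\sum_{i,s\in I}M_{is}$. The sum in question is therefore at least

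$$\frac1{|I|}\sum_{i,s\in I}M_{is}+\sum_{i\in I,\ s\notin I}M_{is}\ \ge\ \frac1{|I|}\sum_{i\in I}\sum_sM_{is}=1.\qquad\square$$

## 3. Main results

We begin with the upper bound, which requires no assumption on the family. A *loss matrix* is an $m\times m$ matrix $L$ with nonnegative entries and zero diagonal. The priors are absorbed in $L$. Put

$$R_n(L)=\inf\sum_{i,s}L_{is}P_i(\delta_n=s),\qquad \lambda_n(L)=\min_{i\ne k}r_n^{ik}(L_{ik},L_{ki}).$$

Thus $R_n(L)=\rho_n$ when $L_{is}=w_i$ for $s\ne i$.

**Proposition 3.1.** *For every family and every loss matrix there are $C,\gamma>0$ such that $R_n(L)\le\lambda_n(L)+Cn^{-\gamma}$ for all $n\ge1$.*

*Proof.* Fix $i\ne k$ and a finite partition of the sample space on which the $m$ distributions are distinct. Let $j\ne i,k$. Take a long word, made of cells of positive $P_j$-probability, whose letter frequencies are close to their $P_j$-probabilities. The Kullback–Leibler divergences are positive, so the probability $\pi$ of this word under $P_j$ exceeds the largest of its probabilities $\pi'$ under the other distributions. Choose $\sigma\in(\pi',\pi)$, and let $W$ be the word repeated $l$ times.

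Starting in state $i$, compare a block of observations with $W$, and move to state $k$ at the first mismatch. At the last step of the block move to state $j$ if the whole block matched, and to state $i$ otherwise. States other than $i,k$ are never left. Repeat this for $\lceil\sigma^{-l}\rceil$ blocks. Under $P_j$ no block matches with probability at most $\exp\{-(\pi/\sigma)^l\}$. Under any other distribution some block matches with probability at most $2(\pi'/\sigma)^l$.

Do this for each $j\ne i,k$ in turn, with $l=\lfloor c\log N\rfloor$ and $c>0$ small. For large $N$ this takes at most $N$ steps. Except with probability $O(N^{-\gamma'})$, where $\gamma'>0$, the state is then $j$ under $P_j$ for $j\ne i,k$, and it is $i$ under $P_i$ and $P_k$.

For the remaining $n-N$ steps use a nearly optimal two-state procedure on $\{i,k\}$. This gives $R_n(L)\le r^{ik}_{n-N}(L_{ik},L_{ki})+O(N^{-\gamma'})$. Take $N=\lfloor\sqrt n\rfloor$ and apply Proposition 2.1(c) $N$ times. □

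We say that $Q$ *dominates* $(P_i,P_k)$ if

$$uP_i(D)+vP_k(D^c)\ge U(u,v)\tag{3.1}$$

for all events $D$ and all $u,v\ge0$. The inequality then holds for randomized events as well. This is Blackwell's ordering of dichotomies [2].

**Theorem 3.2.** *Suppose that $Q$ dominates $(P_i,P_k)$ whenever $i<k$. Then for every recursive procedure, every $n$ and all $u,v\ge0$,*

$$u\sum_iP_i(\delta_n>i)+v\sum_iP_i(\delta_n<i)\ \ge\ r_n(u,v),\tag{3.2}$$

*where $r_n$ refers to $Q$. In particular*

$$\rho_n\ge r_n\Big(\min_{i<m}w_i,\ \min_{i>1}w_i\Big).\tag{3.3}$$

*If moreover $Q$ is itself one of the pairs $(P_i,P_k)$ and the priors are equal, then for some $C,\gamma>0$ and all $n\ge1$*

$$r_n(1,1)\le m\rho_n\le r_n(1,1)+Cn^{-\gamma}.\tag{3.4}$$

*Proof.* We prove (3.2) by induction on $n$, simultaneously for all procedures and all $u,v$. If $\delta_0=s$, the left side is $u(s-1)+v(m-s)\ge\min(u,v)$.

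Let $n\ge1$ and $M_{is}=P_i(\delta_{n-1}=s)$. The values of $\delta_{n-1}$ can be permuted without changing $\delta_n$, by adjusting $\varphi_n$. We may therefore assume that $M$ has maximal trace among its column permutations. We use the notation of Proposition 2.3. The induction hypothesis, applied to the permuted procedure, says that

$$u'\alpha+v'\beta\ge r_{n-1}(u',v')\quad\text{for all }u',v'\ge0.\tag{3.5}$$

Put $Y_s=\varphi_n(s,x_n)$. The left side of (3.2) is $\sum_sT_s$, where

$$T_s=\sum_iM_{is}\,[\,uP_i(Y_s>i)+vP_i(Y_s<i)\,].$$

For $i>s$ the bracket is at least $vP_i(Y_s\le s)$, and for $i<s$ it is at least $uP_i(Y_s\ge s)$. Hence

$$T_s\ge\Big[ud_sP_s(Y_s>s)+v\sum_{i>s}M_{is}P_i(Y_s\le s)\Big]+\Big[u\sum_{i<s}M_{is}P_i(Y_s\ge s)+vd_sP_s(Y_s<s)\Big].$$

If $\zeta_s>0$, the first bracket is the average over $i>s$, with weights $M_{is}/\zeta_s$, of

$$ud_sP_s(Y_s>s)+v\zeta_sP_i(Y_s\le s).$$

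By (3.1) it is at least $U(ud_s,v\zeta_s)$. This bound is trivial if $\zeta_s=0$. The second bracket is treated in the same way, and so

$$T_s\ge U(ud_s,v\zeta_s)+U(u\xi_s,vd_s).\tag{3.6}$$

Suppose that $\alpha+\beta\le1$. Since $U$ is monotone and homogeneous, Proposition 2.3(a) gives

$$T_s\ge\frac{\zeta_s}\beta\,U(u(1-\alpha),v\beta)+\frac{\xi_s}\alpha\,U(u\alpha,v(1-\beta)),$$

where a term with zero denominator is read as zero. The sum over $s$ of the right sides is the left side of (2.1). Now (3.2) follows from (3.5) and Proposition 2.1(a).

Suppose that $\alpha+\beta>1$. One has $U(uy,vz)\ge\min(y,z)U(u,v)$ for $y,z\ge0$. Therefore (3.6) and Proposition 2.3(b) give

$$\sum_sT_s\ge U(u,v)\sum_s\min(d_s,\xi_s+\zeta_s)\ge r_1(u,v)\ge r_n(u,v).$$

This proves (3.2). The events $\delta_n>m$ and $\delta_n<1$ are empty, so (3.3) follows. Together with Proposition 3.1 it gives (3.4). □

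Many standard families contain a dominating pair, so that (3.4) applies to them.

In a family with monotone likelihood ratio, numbered in its natural order, this pair is $(P_1,P_m)$. Indeed, the Bayes test between $P_i$ and $P_k$ can be taken monotone. Its errors do not increase when $P_i$ is replaced by $P_1$ and $P_k$ by $P_m$. Thus $m\rho_\infty$ depends only on the two extreme distributions, however many lie between them and however close these are to each other.

For normal distributions in any dimension with a common nonsingular covariance matrix, each pair is equivalent to $(N(-d/2,1),N(d/2,1))$, where $d$ is the Mahalanobis distance. The pair with the largest $d$ dominates.

For the Cauchy location family, a Möbius transformation carries any pair to two centered Cauchy distributions with scales $1$ and $\sigma>1$, where $\sigma$ increases with the distance between the locations (see [8]). The scale family has monotone likelihood ratio in $|x|$, so again the most distant pair dominates.

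We now turn to bounds that use only the range of the likelihood ratios. The Bernoulli pair with parameters $a_0<a_1$ dominates $(P_i,P_k)$ whenever

$$\frac{1-a_1}{1-a_0}\,f_i\le f_k\le\frac{a_1}{a_0}\,f_i .\tag{3.7}$$

To see this, solve the equations $f_i=(1-a_0)h_0+a_0h_1$ and $f_k=(1-a_1)h_0+a_1h_1$. By (3.7) the functions $h_0,h_1$ are probability densities. Thus the observation can be simulated from the Bernoulli one.

**Theorem 3.3.** *Let $b=\min_{i\ne k}b_{ik}>0$, and number the hypotheses so that $w_1\le w_2\le\dots\le w_m$. Then for every $n$*

$$\rho_n\ \ge\ G(w_1,w_2)=w_1-\max_{j\ge1}\frac{p^jw_1-q^jw_2}{1-pq}.\tag{3.8}$$

*For every $m\ge2$, every $b\in(0,1)$ and every prior there is a family with this value of $b$ for which $\rho_\infty$ equals the right side.*

*Proof.* Condition (3.7) holds for all pairs with $a_0=q$, $a_1=p$. So (3.8) follows from (3.3) and Proposition 2.2.

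For sharpness let $P_1,P_2$ be Bernoulli with parameters $q,p$, and let the other $P_i$ be Bernoulli with distinct parameters in $(q,p)$. Then $\min b_{ik}=b$. Propositions 3.1 and 2.2 give $\rho_\infty\le G(w_1,w_2)$. □

For equal priors (3.8) is (1.1). For comparison, if the priors are equal and $b_{ik}=b$ for all $i\ne k$, the bound of [10] is $(m-1)b/(1+(m-1)b)$. It tends to $1$ as $m$ grows, whereas $\rho_\infty\le1/m$ by Proposition 3.1. Even for the Bernoulli pair with parameters $q,p$ that bound is $q$, while $\rho_\infty=q(1+q)/(2\kappa)<q$.

For an arbitrary family the smallest entry of $(b_{ik})$ determines the optimal error up to a logarithmic factor.

**Corollary 3.4.** *For every family and equal priors,*

$$b\le m\rho_\infty\le b\log(e/b),$$

*the right side being $0$ when $b=0$. Consequently, for any positive priors, $\rho_\infty=0$ if and only if at least one $b_{ik}$ vanishes.*

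*Proof.* The lower bound follows from (1.1). For the upper bound let $b_{ik}=b<b'<1$. The event $D=\{f_i<b'f_k\}$ satisfies $P_k(D)>0$ and $P_i(D)\le b'P_k(D)$. Start in state $i$. Whenever $x_t\in D$, move permanently to $k$ with probability $\tau/(nP_k(D))$, where $n$ is large. This shows that $r_\infty^{ik}(1,1)\le b'\tau+e^{-\tau}$. Take $\tau=\log(1/b')$, let $b'\downarrow b$, and use Proposition 3.1. □

Theorem 3.2 remains informative when $b=0$. Consider normal distributions with a common covariance matrix and equal priors, and let $d$ be the *largest* Mahalanobis distance between the means. Then

$$\rho_n\sim\frac{r_n(1,1)}m=\exp\{-(d+o(1))\sqrt{2\log n}\}.$$

By (3.4) only the last equality needs proof. Take $Q_0=N(-d/2,1)$, $Q_1=N(d/2,1)$ and $0<\eta<1$.

For the lower bound condition the observations on $|x|\le t=(1+\eta)\sqrt{2\log n}$. This changes the error probabilities by $O(n^{-\eta})$ and bounds the likelihood ratios by $e^{dt}$. Hence $r_n(1,1)\ge e^{-dt}-O(n^{-\eta})$ by Corollary 3.4.

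For the upper bound let $t=(1-\eta)\sqrt{2\log n}$. Decide for $Q_1$ if one of the first $\lceil dt/Q_1(x>t)\rceil$ observations exceeds $t$. For large $n$ this uses at most $n$ observations, and the errors sum to at most $(dt+2)e^{-dt}$.

Our last theorem needs neither a dominating pair nor equal priors.

**Theorem 3.5.** *If $b\ge(\sqrt5-1)/2$, then for every loss matrix $L$ there are $C,\gamma>0$ such that for all $n\ge1$*

$$\lambda_n(L)\le R_n(L)\le\lambda_n(L)+Cn^{-\gamma}.\tag{3.9}$$

*In particular $\rho_\infty=\min_{i\ne k}r_\infty^{ik}(w_i,w_k)$ for every prior.*

*For each $b\in(0,(\sqrt5-1)/2)$ there are three Bernoulli distributions with this value of $b$ and a loss matrix such that $\lim R_n(L)<\lim\lambda_n(L)$.*

*Proof.* The assumption on $b$ is equivalent to $q\ge p^2$. We first show that

$$r_n^{ik}(u,v)\ge\frac{uv}{u+v},\qquad u,v>0.\tag{3.10}$$

If $(\alpha,\beta)=z_j$, then $\alpha\ge q^2/\kappa$, so that $\sqrt\kappa\,(1+\sqrt\alpha)\ge\sqrt\kappa+q\ge1$. Therefore

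$$1-\sqrt\alpha=\frac{p^j}{\kappa(1+\sqrt\alpha)}\le\frac{p^j}{\sqrt\kappa}\le\sqrt\beta .$$

By the Cauchy–Schwarz inequality, $(u\alpha+v\beta)(1/u+1/v)\ge1$ at all the points $z_j,z_j'$. Theorem 3.2 with $m=2$ and Proposition 2.2 give $r_n^{ik}\ge G$, and (3.10) follows.

We prove the lower bound in (3.9) by induction on $n$, for all $L$ at once. Write $\lambda=\lambda_n(L)$, which may be assumed positive. Since $r^{ik}_n(u,v)\le\min(u,v)$, every off-diagonal entry of $L$ is at least $\lambda$. This settles the case $n=0$.

For $n\ge1$ fix a procedure and put

$$L'_{is}=\sum_jL_{ij}P_i(\varphi_n(s,x_n)=j).$$

Its risk is $\sum_{i,s}L'_{is}P_i(\delta_{n-1}=s)$. Let $\delta'$ be the output of any two-state procedure with $n-1$ steps whose states are identified with two of the $m$ states. We claim that for $i\ne k$

$$\sum_s\big[L'_{is}P_i(\delta'=s)+L'_{ks}P_k(\delta'=s)\big]\ge\lambda.\tag{3.11}$$

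By homogeneity there are positive $u\le L_{ik}$ and $v\le L_{ki}$ with $r_n^{ik}(u,v)=\lambda$. Form $\varphi_n(\delta',x_n)$. If its value $j$ is neither $i$ nor $k$, replace it by $k$ with probability $v/(u+v)$ and by $i$ otherwise. The result is a two-state procedure with $n$ steps, so its risk with weights $u,v$ is at least $\lambda$. Under either hypothesis the replacement has expected loss $uv/(u+v)$. By (3.10) this is at most $\lambda\le\min(L_{ij},L_{kj})$. The risk of the new procedure is therefore at most the left side of (3.11), which proves the claim.

Let $c_i=\min_sL'_{is}$, attained at $s(i)$. If $s(i)=s(k)$ for some $i\ne k$, then (3.11) with constant $\delta'$ gives $c_i+c_k\ge\lambda$. The risk is then at least $\sum_jc_j\ge\lambda$.

Otherwise relabel the values of $\delta_{n-1}$ so that $s(i)=i$. Then $L''_{is}=L'_{is}-c_i$ is a loss matrix. Applying (3.11) to procedures with states $i,k$, we get

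$$c_i+c_k+r_{n-1}^{ik}(L''_{ik},L''_{ki})\ge\lambda\qquad\text{for all }i\ne k .$$

By induction the risk is at least $\sum_jc_j+\lambda_{n-1}(L'')\ge\lambda$. Together with Proposition 3.1 this proves (3.9).

Now let $0<b<(\sqrt5-1)/2$, so that $p>b$. Let $P_1,P_2,P_3$ be Bernoulli with parameters $q,p,\frac12$, and put $L_{12}=1$, $L_{21}=b^{1-j}$. By (2.4), $G(L_{12},L_{21})$ is attained at $z_j$ and equals

$$\lambda=1-p^j(1-b)/\kappa .$$

Since $p>b$, for large $j$ there is a number $c$ with $\lambda<c<1/(1+b^{j-1})$. Put $L_{13}=L_{23}=c$ and $L_{31}=L_{32}=H$. By (2.3), $G(c,H)\to c$ as $H\to\infty$. Hence $\lim\lambda_n(L)=\lambda$ for large $H$.

Isolate $P_3$ in state $3$ as in Proposition 3.1, and bring the error pair on states $1,2$ close to $z_j$. The risk is then arbitrarily close to $\lambda$. Add one step which moves state $1$ to state $3$ on a success. In the limit this changes the risk by

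$$\frac{p^jq}\kappa\,\big[c(1+b^{j-1})-1\big]<0 .\qquad\square$$

For equal priors and zero-one loss, too, some assumption on the family is needed for the reduction to a pair. Let $\varepsilon$ be small, put $\eta=\varepsilon\log(1/\varepsilon)$, and consider on $\{0,1,2\}$ the distributions

$$P_1=(\tfrac12,\ \tfrac12-\eta,\ \eta),\qquad P_2=(\tfrac12,\ \eta,\ \tfrac12-\eta),\qquad P_3=(1-2\varepsilon,\ \varepsilon,\ \varepsilon).$$

Corollary 3.4 gives $r_\infty^{12}(1,1)\ge2\eta$. The pairs $(P_3,P_1)$ and $(P_3,P_2)$ satisfy (3.7) with $a_0=\varepsilon$, $a_1=\frac12$. If a composition of the corresponding maps (2.2) ends with exactly $l$ applications of $\Phi$, then either $\alpha=1$, or

$$\alpha+\beta\ge1-(1-\varepsilon)^l+2^{-l-1}.$$

Thus $r_\infty^{ik}(1,1)\ge c\,\varepsilon\log(1/\varepsilon)$ for all three pairs, with an absolute constant $c>0$.

On the other hand, use the following four phases.

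1. Isolate $P_3$ in state $3$ with negligible error.
2. For a long time, move from states $1,2$ to state $x$ whenever $x\ne0$. The errors under $P_1$ and $P_2$ approach $2\eta$.
3. For $T$ steps move from $1$ to $3$ when $x=2$, and from $2$ to $3$ when $x=1$.
4. For $T$ steps move from $3$ to $x$ whenever $x\ne0$.

Up to arbitrarily small terms, the final error is at most $2\varepsilon T$ under $P_3$. Under $P_1$ and $P_2$ it is at most

$$2\eta(\tfrac12+\eta)^T+(T+2)\,\eta\,(2^{-T}+2\eta).$$

With $T=\lceil3\log\log(1/\varepsilon)\rceil$ one obtains $\rho_\infty=O(\varepsilon\log\log(1/\varepsilon))$, which is smaller than the value for the best pair by an unbounded factor. For general families outside the scope of Theorems 3.2 and 3.5 the exact value of $\rho_\infty$ remains open, within the limits of Corollary 3.4.
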